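\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\pq}{\psi_{\mathrm{Q}}}
\newcommand{\Lm}{L_{\mathrm{min}}}

\title{A short proof of the Raus--H\"amarik estimates for local minimizers
of the quasi-optimality function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization of linear problems in Hilbert spaces with
the parameter taken from a finite geometric grid. Raus and H\"amarik showed
that some local minimizer of the quasi-optimality function has an error
within a logarithmic factor of the least sum of approximation error and
propagated noise on the search interval. For a suitable interval they
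obtained a comparison with all parameters, and rates for source-like
solutions. We give a short proof of these estimates, with smaller constants.
One differentiation formula supplies all the auxiliary inequalities, and the
logarithm comes from the mean value inequality. The comparison with all
parameters is proved for the lower end of the interval used in the original
proof, and for the lower end printed in the original statement if the noise
is small enough. An example shows that the printed version needs such a
restriction. We also show that the logarithm may be replaced by a multiple of
its square root, and that this order is sharp.
\end{abstract}

\section{Introduction}

Let $H$ and $F$ be real Hilbert spaces and $A\in\mathcal L(H,F)$. Suppose that
the equation $Au=f_*$ is solvable, and let $u_*$ be its solution of least
norm. Only an approximation $f$ to $f_*$ is available, and the noise level
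$\delta:=\n{f-f_*}$ is not known. For $\alpha>0$ the Tikhonov approximations
from exact and from noisy data are
\[
u_\alpha^+=R_\alpha A^*f_*,\qquad u_\alpha=R_\alpha A^*f,\qquad
R_\alpha:=(\alpha I+A^*A)^{-1}.
\]
We use the error $e(\alpha):=\n{u_\alpha-u_*}$ and its two majorants
\[
e_1(\alpha):=\n{u_\alpha^+-u_*}+\n{u_\alpha-u_\alpha^+},\qquad
e_2(\alpha):=\n{u_\alpha^+-u_*}+\frac{\delta}{2\sqrt\alpha},
\]
and put $e_*:=\inf_{\alpha>0}e_2(\alpha)$. Since
$\sqrt\lambda/(\alpha+\lambda)\le 1/(2\sqrt\alpha)$ for $\lambda\ge0$, we have
$e\le e_1\le e_2$ (see \cite{EHN}).

The quasi-optimality criterion \cite{TGK} selects the global minimizer of
$\pq(\alpha)=\alpha\n{du_\alpha/d\alpha}$. Like every rule that ignores
$\delta$, it can fail \cite{Bak}, although it converges under conditions on
the noise \cite{KN,KR}. Raus and H\"amarik found that without such conditions
one of the \emph{local} minimizers is nearly optimal. Their first version is
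\cite[Theorem 1]{RH18}. The full version is \cite[Theorem 3]{RHQ}, on which
their Q-curve and area rules are based. We know of no proof other than the
one in these two papers.

That proof establishes $\pq\le e_1$ by resolvent estimates, introduces a
second, discrete function $\psi_{\mathrm{QD}}$, and compares it with $\pq$.
It needs a further inequality to round $e_1$ to the grid, and it sums the
increments of $u_\alpha$ separately on each side of a local minimizer.

We propose to treat $u_\alpha$ as a curve in the variable $\ln\alpha$, so
that $\pq$ is its speed. The approximation error, the propagated noise and
the velocity each solve an equation $\dot x=Sx$ with $\n S\le1$. This one
fact gives $\pq\le e_1$ and controls the rounding of both $\pq$ and $e_1$.
The distance to a local minimizer is then at most speed multiplied by time.
No discrete function, summation or distinction between the two sides is
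needed, and the constants improve.

The triangle inequality through a grid point, which defines the constant $C$
below, is taken from \cite{RH18,RHQ}, and the treatment of large parameters
is taken from \cite{RHQ}. The inequality $\pq\le e_1$ is well known (see
\cite[Lemma 1]{RH18}, \cite[Proposition 2]{KR}), and differentiation of the
resolvent is classical. No result of these papers is assumed.

The statement in \cite{RHQ} needs two adjustments. Its first part is printed
with a smallest parameter $\alpha_N$ different from the one used in its
proof, and as printed it is false. Our hypothesis covers the value used in
the proof, and also the printed value for small noise. In addition, the
definition of a local minimizer has to be completed for one case of ties.

The paper is arranged as follows. Section 2 fixes the set of parameters and
the notation. Section 3 contains the theorem and its entire proof. Section 4
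compares the two values of $\alpha_N$. In Section 5 we find the sharp order
of the logarithmic factor.

\section{The set of parameters and the quasi-optimality function}

Given $\alpha_0>0$, $0<q<1$ and $N\ge1$, the parameter is sought in the grid
\[
\Omega=\{\alpha_j=q^j\alpha_0:\ j=0,1,\dots,N\}.
\]
We write $\ell:=\ln(\alpha_0/\alpha_N)$. A dot denotes the derivative with
respect to $\ln\alpha$, so $\dot x=\alpha\,dx/d\alpha$. With
$P_\alpha:=\alpha R_\alpha$ we have $0\le P_\alpha\le I$ and
$\dot R_\alpha=-P_\alpha R_\alpha$. The approximation error, the propagated
noise and the velocity are
\[
b_\alpha:=u_*-u_\alpha^+=\alpha R_\alpha u_*,\quad\
n_\alpha:=u_\alpha-u_\alpha^+=R_\alpha A^*(f-f_*),\quad\
\dot u_\alpha=-\alpha R_\alpha^2A^*f .
\]
In this notation $e_1(\alpha)=\n{b_\alpha}+\n{n_\alpha}$ and
$\pq(\alpha)=\n{\dot u_\alpha}$.

\section{Local minimum points of the function $\pq(\alpha)$}

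One lemma is enough for the proof.

\begin{lemma}\label{lem}
For all $\alpha,\beta>0$,
\[
\pq(\alpha)\le e_1(\alpha),\qquad
\varphi(\alpha)\le\max\Big\{\frac\alpha\beta,\frac\beta\alpha\Big\}\,
\varphi(\beta)\quad\text{for }\varphi=\pq\text{ and }\varphi=e_1 .
\]
\end{lemma}

\begin{proof}
The product rule gives
\[
\dot b_\alpha=(I-P_\alpha)b_\alpha,\qquad
\dot n_\alpha=-P_\alpha n_\alpha,\qquad
\ddot u_\alpha=(I-2P_\alpha)\dot u_\alpha .
\]
As $0\le P_\alpha\le I$, each of $x=b,\,n,\,\dot u$ satisfies
$\n{\dot x}\le\n x$. Hence
$\pq=\|\dot n-\dot b\|\le\n n+\n b=e_1$. Also the derivative
$2\langle\dot x,x\rangle$ of $\n x^2$ lies between $\pm2\n x^2$. So
$\alpha\n{x_\alpha}$ is nondecreasing and $\n{x_\alpha}/\alpha$ is
nonincreasing, which gives the second assertion.
\end{proof}

We next recall the local extrema of \cite{RHQ}. Put $\psi_j=\pq(\alpha_j)$ for
$0\le j\le N$, and $\psi_{-1}=\psi_{N+1}=+\infty$. A point
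$\alpha_j\in\Omega$ is a \emph{local minimum point} if $\psi_{j+1}>\psi_j$
and the last earlier term different from $\psi_j$ is also greater than
$\psi_j$. Reversing both inequalities defines a \emph{local maximum
point}.\footnote{The only addition to \cite{RHQ} is that $\alpha_j$ counts as
a minimum point when $\psi_0=\dots=\psi_j<\psi_{j+1}$, $j\ge1$. Without this
convention there might be no minimum point at all.}
These are the turning points of the sequence, so they alternate. Let
$\Lm=\{m_1>\dots>m_K\}$ be the set of minimum points, let $M_k$ be the
maximum point between $m_{k+1}$ and $m_k$, and let $M_0=\alpha_0$,
$M_K=\alpha_N$. The intervals $[M_k,M_{k-1}]$ cover $[\alpha_N,\alpha_0]$.
In the $k$-th interval the grid values of $\pq$ do not increase as one moves
towards $m_k$ from either side. Finally, set
\[
T(\alpha,\beta):=\frac{\n{u_\alpha-u_\beta}}{\pq(\beta)},\qquad
C:=1+\max_{1\le k\le K}\ \max_{\alpha_j\in\Omega\cap[M_k,M_{k-1}]}
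T(m_k,\alpha_j).
\]
The denominator vanishes only if $A^*f=0$. In that case $u_\alpha\equiv0$ and
we put $T=0$.

\begin{theorem}\label{main}
The set $\Lm$ has the following properties.
\begin{enumerate}
\item[(i)] Let $\delta>0$, $\alpha_0=\n{A^*A}$ and
\begin{equation}\label{hyp}
e_*\le\frac{\delta}{2\sqrt{\alpha_N}}\le\n{u_*};
\end{equation}
this condition always holds for $\alpha_N=\delta^2/(4\n{u_*}^2)$. Then
\begin{equation}\label{est1}
\min_{\alpha\in\Lm}e(\alpha)\le
q^{-1/2}\big(1+2\max\{1,q^{-1/2}\kappa\}\big)\,e_*,\qquad
\kappa:=\Big|\ln\frac{\delta}{2\n A\n{u_*}}\Big|.
\end{equation}
If in addition $u_*=(A^*A)^{p/2}v$, $\n v\le\rho$, $0<p\le2$, then
$e_*\le\frac32\rho^{\frac1{p+1}}\delta^{\frac p{p+1}}$ in \eqref{est1}, and
for $\delta\le\min\{1/3,\,(2\n A\n{u_*})^{-1}\}$
\begin{equation}\label{rate}
\min_{\alpha\in\Lm}e(\alpha)\le
8q^{-1}\rho^{\frac1{p+1}}\,|\ln\delta|\,\delta^{\frac p{p+1}} .
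\end{equation}
\item[(ii)] For every choice of $\alpha_0$ and $\alpha_N$,
\begin{equation}\label{est2}
\min_{\alpha\in\Lm}e(\alpha)\le q^{-1/2}\,C
\min_{\alpha_N\le\alpha\le\alpha_0}e_1(\alpha),\qquad
C\le1+q^{-1/2}\ln\frac{\alpha_0}{\alpha_N}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). For $\alpha\in[\alpha_N,\alpha_0]$ let $\hat\alpha$ be a
grid point nearest to $\alpha$ on the logarithmic scale. By Lemma~\ref{lem},
the values of $\pq$ at $\alpha$ and $\hat\alpha$ differ by a factor of at
most $q^{-1/2}$, and so do the values of $e_1$. Choosing $k$ with
$\hat\alpha\in[M_k,M_{k-1}]$, we get the first inequality:
\[
e(m_k)\le e(\hat\alpha)+(C-1)\pq(\hat\alpha)\le C\,e_1(\hat\alpha)
\le q^{-1/2}C\,e_1(\alpha).
\]
Now let $\alpha_j\in[M_k,M_{k-1}]$. If $\alpha$ lies between $m_k$ and
$\alpha_j$, then so does $\hat\alpha$, and therefore
\begin{equation}\label{speed}
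\n{\dot u_\alpha}\le q^{-1/2}\pq(\hat\alpha)\le q^{-1/2}\pq(\alpha_j).
\end{equation}
On this segment $\ln\alpha$ changes by at most $\ell$. The mean value
inequality gives $T(m_k,\alpha_j)\le q^{-1/2}\ell$, which proves (ii).

We turn to (i). Put $P_\infty=I$ and $e_2(\infty)=\n{u_*}$. Then $e_2$ is
continuous on $(0,\infty]$ and tends to infinity at $0$, so
$e_*=e_2(\beta)\le\n{u_*}$ for some $\beta\in(0,\infty]$. In particular
\eqref{hyp} holds for $\alpha_N=\delta^2/(4\n{u_*}^2)$. Because
$\delta/(2\sqrt\beta)\le e_*$, the two inequalities in \eqref{hyp} give
$\beta\ge\alpha_N$ and $\ell\le2\kappa$, respectively. If $\beta\le\alpha_0$,
then \eqref{est1} follows from \eqref{est2} and $e_1(\beta)\le e_*$. If
$\beta>\alpha_0=\n{A^*A}$, then for every $\alpha\in\Omega$ the commuting
nonnegative operators $P_\alpha,P_\beta$ satisfy $P_\alpha\le P_\beta$ and
$I\le2P_\beta$. By \eqref{hyp},
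\[
e(\alpha)\le e_2(\alpha)\le\n{P_\alpha u_*}+\n{u_*}\le3\n{P_\beta u_*}\le3e_*,
\]
and \eqref{est1} holds again.

For a source-like solution, $\alpha\lambda^{p/2}/(\alpha+\lambda)\le\alpha^{p/2}$
gives $e_2(\alpha)\le\rho\alpha^{p/2}+\delta/(2\sqrt\alpha)$. The choice
$\alpha=(\delta/\rho)^{2/(p+1)}$ yields the bound for $e_*$. For the stated
$\delta$ we have $|\ln\delta|\ge1$ and
$\kappa=\ln(2\n A\n{u_*}/\delta)\le2|\ln\delta|$. So the factor in
\eqref{est1} is at most $5q^{-1}|\ln\delta|$, and \eqref{rate} follows.
\end{proof}

\begin{remark}
The estimates in \cite[Theorem 3]{RHQ} have the same $C$, with $q^{-1}$ in
place of the leading factor $q^{-1/2}$, and with
$c_q=(q^{-1}-1)/\ln q^{-1}$ in place of the factor $q^{-1/2}$ at the
logarithm. They follow from ours, since
$c_q=q^{-1/2}\sinh(h)/h\ge q^{-1/2}$ for $h=\frac12\ln q^{-1}$. The smallness
of $\delta$ in \eqref{rate} is left implicit in \cite{RHQ}. Some restriction
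is unavoidable, as the right-hand side vanishes at $\delta=1$.
\end{remark}

\begin{remark}
The equation $Au_*=f_*$ was used only in the form $A^*Au_*=A^*f_*$, and part
(ii) uses the noise only through $A^*(f-f_*)$. So the proof also covers
quasisolutions and, in (ii), noise for which only $A^*(f-f_*)$ has finite
norm. These extensions are noted in \cite[Remarks 4 and 5]{RHQ}.
\end{remark}

\section{On the choice of the smallest parameter}

The proof in \cite{RHQ} uses the equality $\delta/(2\sqrt{\alpha_N})=\n{u_*}$,
that is, $\alpha_N=\delta^2/(4\n{u_*}^2)$. This case is contained in
Theorem~\ref{main}(i). The statement there has instead
\begin{equation}\label{printed}
\alpha_N=\alpha_0\big(\delta/\n{f_*}\big)^2,\qquad\alpha_0=\n{A^*A}.
\end{equation}
For this value $\delta/(2\sqrt{\alpha_N})=\n{f_*}/(2\n A)\le\n{u_*}$, so
\eqref{hyp} reduces to $e_*\le\n{f_*}/(2\n A)$. For fixed $A$ and $u_*\ne0$
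we have $e_*\to0$ as $\delta\to0$, because $u_*\perp\mathcal N(A)$ implies
$b_\alpha\to0$ as $\alpha\to0$. Thus Theorem~\ref{main}(i) applies to
\eqref{printed} for all sufficiently small $\delta$.

Without a restriction the printed assertion fails. Fix $q$, put
$\varepsilon=q^{N/2}$, and take in $\mathbb R^2$
\[
A=\operatorname{diag}(1,\varepsilon),\qquad u_*=(0,1),\qquad
f_*=(0,\varepsilon),\qquad f=(\varepsilon^2,\varepsilon).
\]
Then $\delta=\varepsilon^2$, and \eqref{printed} holds with $\alpha_0=1$,
$\alpha_N=\varepsilon^2$. For $\alpha\ge\alpha_N$ the second coordinate of
$u_\alpha$ is $\varepsilon^2/(\alpha+\varepsilon^2)\le1/2$, so
$e(\alpha)\ge1/2$ on all of $\Omega$. On the other hand
$e_*\le e_2(\varepsilon^3)\le\varepsilon+\sqrt\varepsilon/2$ and
$\kappa=\ln(2/\varepsilon^2)$, whence $(1+\kappa)e_*\to0$ as $N\to\infty$.
The rate fails in the same way: for $p=2$ and $\rho=\varepsilon^{-2}$ we get
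$\rho^{1/3}\delta^{2/3}|\ln\delta|=2\varepsilon^{2/3}|\ln\varepsilon|\to0$.

\section{Further developments of the estimate}

This section is not needed for Theorem~\ref{main}. For long intervals the
mean value inequality can be replaced by a quadratic estimate. It is a
truncated form of the standard square function identity for self-adjoint
operators. We have not seen it applied to local minimizers of $\pq$.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] For every choice of $\alpha_0$ and $\alpha_N$ we have
$C\le1+\sqrt{6\ell/q}$. Under the assumptions of \eqref{est1},
\[
\min_{\alpha\in\Lm}e(\alpha)\le
\max\big\{3,\ q^{-1/2}\big(1+\sqrt{12\kappa/q}\,\big)\big\}\,e_* .
\]
\item[(ii)] For every $q$ and all sufficiently large $N$ there is a problem
with $\alpha_0=\n{A^*A}$ and $\alpha_N=\delta^2/(4\n{u_*}^2)$, so that
$\ell=2\kappa$, for which
\[
\min_{\alpha\in\Lm}e(\alpha)\ge\tfrac14\sqrt\ell\,
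\max\Big\{e_*,\ \min_{\alpha_N\le\alpha\le\alpha_0}e_1(\alpha)\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\mu$ be the spectral measure of $A^*A$ associated with the vector
$A^*f$. It has no mass at $0$, since $A^*f\perp\mathcal N(A)$. For
$\lambda>0$ put $y(t)=t/(t+\lambda)$. Then
\[
\frac1{t+\lambda}=\frac{1-y}\lambda,\qquad
\frac t{(t+\lambda)^2}=\frac{y(1-y)}\lambda,\qquad
dy=y(1-y)\,\frac{dt}t .
\]
For $\beta<\alpha$ and $w=y(\alpha)-y(\beta)$ this gives
\[
\n{u_\alpha-u_\beta}^2=\int w^2\,\frac{d\mu(\lambda)}{\lambda^2},\qquad
\int_\beta^\alpha\pq(t)^2\,\frac{dt}t
=\int\bigg(\int_{y(\beta)}^{y(\alpha)}y(1-y)\,dy\bigg)
\frac{d\mu(\lambda)}{\lambda^2}.
\]
By concavity and symmetry, the integral of $y(1-y)$ over a subinterval of
$[0,1]$ of length $w$ is smallest for $[0,w]$. There it equals
$w^2/2-w^3/3\ge w^2/6$. Hence
\[
\n{u_\alpha-u_\beta}^2\le6\int_\beta^\alpha\pq(t)^2\,\frac{dt}t .
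\]
Together with \eqref{speed} this gives $T(m_k,\alpha_j)^2\le6\ell/q$ for
$\alpha_j\in[M_k,M_{k-1}]$. The second estimate follows, because the proof of
\eqref{est1} shows that $\min_{\Lm}e\le\max\{3,q^{-1/2}C\}e_*$ and
$\ell\le2\kappa$.

(ii) Let $A$ be multiplication by $\sqrt\lambda$ in
$H=F=L^2((0,1),d\lambda/\lambda)$, and let $\alpha_0=1$. Define $r>0$ by
$r+\ln(4r)=\ell$, and put $\varepsilon=\exp(-r)$. For large $N$ we have
$r\ge3$, and hence $r\ge\ell/2$. Take $f(\lambda)=\sqrt\lambda$, and let $u_*$
be the indicator function of $(\varepsilon,1)$. Then $\delta^2=\varepsilon$,
$\n{u_*}^2=r$ and $\delta^2/(4\n{u_*}^2)=\exp(-\ell)=\alpha_N<\varepsilon$.
Since $u_\alpha(\lambda)=\lambda/(\alpha+\lambda)$, the function
\[
\pq(\alpha)^2=\int_0^{1/\alpha}\frac{t\,dt}{(1+t)^4}
\]
is strictly decreasing in $\alpha$, so $\Lm=\{1\}$. Moreover,
\[
e(1)^2\ge\int_\varepsilon^1\frac{d\lambda}{(1+\lambda)^2\lambda}
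\ge\frac r4\ge\frac\ell8,\qquad
e_2(\varepsilon)\le
\bigg(\int_\varepsilon^\infty\frac{\varepsilon^2\,d\lambda}{\lambda^3}\bigg)^{1/2}
+\frac12<\sqrt2 .
\]
Both terms of the maximum in (ii) are at most $e_2(\varepsilon)$, which
completes the proof.
\end{proof}

We end with a summary. The estimates of Raus and H\"amarik rest on two facts:
the speed of the Tikhonov curve is at most $e_1$, and both the speed and
$e_1$ change by at most the same factor as the parameter. For fixed $q$, the
worst ratio of the error at the best local minimizer to the least value of
$e_1$ on the search interval grows exactly like
$\sqrt{\ln(\alpha_0/\alpha_N)}$. These results concern the existence of a
good element of $\Lm$. Selecting it from the data remains the task of
heuristic rules such as those of \cite{RH18,RHQ}.

\end{document}
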